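# Geodesic Factor Analyzers with Unbounded Loadings: Topological Entropy and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for mixtures of geodesic factor analyzers (MGFA) assumes a bound $A$ on the loadings. This paper asks whether that bound is needed on a compact homogeneous space, and shows that the answer depends on the dynamics of the geodesic flow. On geodesic orbit spaces, including all compact symmetric spaces, the bound can be dropped: maximum likelihood attains the Hellinger rate $\sqrt{\log n/n}$ uniformly over all loadings. In general it cannot be dropped. For every $\delta>0$, there are left-invariant metrics on a compact Lie group, arbitrarily close to a bi-invariant one, for which no estimator beats $n^{-1/4-\delta}$, even with one component and one factor. The exponent $1/4$ is sharp. On spaces with a circle factor, we also show that the $K$-component, one-factor model has metric entropy $(2Kh+o(1))A\sqrt{2\log(1/\epsilon)}$ over a wide range of scales, where $h$ is the topological entropy of the geodesic flow.

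**Keywords:** manifold-valued data; geodesic factor analysis; geodesic flow; metric entropy; minimax rates

## 1 Introduction

Latent factor models describe anisotropic variation in manifold-valued data by sending a Gaussian vector through the exponential map and adding noise (Zhang and Fletcher, 2013). Chen et al. (2026) introduced mixtures of such models on Riemannian homogeneous spaces. They proved that the maximum likelihood estimator (MLE) has Hellinger error of order $n^{-1/2}\log n$ when the loading matrices satisfy $\|V\|_{\rm F}\le A$ for a fixed $A$. Their Jacobi field argument yields a Lipschitz constant that is exponential in $A^4$, so it gives nothing when the loadings are unrestricted.

This paper asks whether the divergence of geodesics behind that constant has a real statistical cost. There are reasons to expect none. Euclidean Gaussian mixtures can be estimated at a nearly parametric rate in total variation without bounding their covariances (Ashtiani et al., 2020). On a compact space, moreover, all MGFA densities are uniformly Lipschitz and bounded away from zero, and the number of parameters does not depend on $A$.

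We make three contributions. First, we remove the bound on compact geodesic orbit spaces, for any number of components and factors (Theorem 4.1). This covers spheres, planar shape spaces, tori, Grassmann manifolds, and Stiefel manifolds with the canonical metric. The logarithm in the resulting rate is already necessary on the flat two-torus.

Second, we relate the metric entropy of MGFA to the topological entropy of the geodesic flow, with an exact leading constant on spaces that have a circle factor (Theorem 4.2). The closest earlier work is McGoff and Nobel (2020), who showed that positive entropy can make it inconsistent to fit orbits of a dynamical system to a noisy time series. There the time index is observed. Here the data are independent, and time is a latent variable that has been integrated out. The main task is to show that the complexity of the orbits survives both this averaging and the noise.

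Third, we show that this complexity changes the minimax rate (Theorems 4.3 and 4.4). On suitable spaces of positive entropy, the squared Hellinger risk of MGFA is $A/n$ up to logarithms over a polynomial range of $A$. Without the bound, a single geodesic factor has a nonparametric rate. The worst Hellinger exponent over all compact homogeneous spaces is exactly $1/4$, the same as for mixtures with a completely unknown mixing distribution.

## 2 Preliminaries

### 2.1 Homogeneous and geodesic orbit spaces

Throughout, $\mathcal M$ and $\mathcal X$ are compact connected Riemannian homogeneous spaces, $m=\dim\mathcal M$, and $d_g$ is the geodesic distance. Volume is normalized to have mass one, and products carry the product metric. The unitary group $U(d)$ carries the bi-invariant metric $\operatorname{Re}\operatorname{tr}(X^*Y)$, so that $U(1)=\mathbb S^1=\mathbb R/2\pi\mathbb Z$.

We call $\mathcal M$ a *geodesic orbit space* if each geodesic is an orbit of a one-parameter group of isometries (Kowalski and Vanhecke, 1991). Symmetric spaces, normal homogeneous spaces, and their products have this property.

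### 2.2 Topological entropy

Let $s(T,\delta)$ be the largest number of unit-speed geodesics such that any two are more than $\delta$ apart at some time in $[0,T]$. The topological entropy of the geodesic flow (see Paternain, 1999) is
$$
h(\mathcal M)=\lim_{\delta\to0}\liminf_{T\to\infty}\frac{\log s(T,\delta)}{T}.
$$
Using $\limsup$ gives the same value. Homogeneity does not force $h$ to vanish: Butler and Paternain (2003) proved that there are compact semisimple Lie groups with left-invariant metrics for which $h>0$.

## 3 Mixtures of geodesic factor analyzers

Fix $0<\sigma_{\min}\le\sigma_{\max}<\infty$ and integers $K,q\ge1$. The Riemannian Gaussian kernel and the geodesic factor density are
$$
k_{y,\sigma}(x)=\frac{e^{-d_g^2(x,y)/2\sigma^2}}{Z(\sigma)},\qquad
f(x;\alpha,V,\sigma)=\mathbb E\,k_{\operatorname{Exp}_\alpha(Vz),\sigma}(x),
$$
where $z\sim N(0,I_q)$, $\alpha\in\mathcal M$ and $V\in(T_\alpha\mathcal M)^q$. For $A\in[1,\infty]$, let $\mathcal F_A$ consist of all $K$-component mixtures of these densities with $\|V_k\|_{\rm F}\le A$ and $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$. For finite $A$, this is the class of Chen et al. (2026).

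Write $d_h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. The minimax risk from $n$ independent observations is
$$
R_n(A)=\inf_{\hat f}\sup_{f\in\mathcal F_A}\mathbb E_f\,d_h^2(\hat f,f).
$$
The likelihood need not attain its supremum on $\mathcal F_\infty$. By an *MLE* we therefore mean any estimator in the class whose log-likelihood is within $1$ of the supremum.

Covering numbers, with centers in the class, are denoted by $\mathcal N$. We always take $0<\epsilon\le1/2$ and $n\ge2$. Unless stated otherwise, the positive constants $c,C$ depend only on $\mathcal M,q,\sigma_{\min},\sigma_{\max}$.

## 4 Theory

This section states the results and outlines the ideas. Complete proofs are in the Appendix.

### 4.1 Model complexity

**Theorem 4.1.** *Let $\mathcal M$ be a compact geodesic orbit space. Then*
$$
\log\mathcal N(\epsilon,\mathcal F_\infty,\|\cdot\|_\infty)\le CK\log(1/\epsilon),
$$
*and every MLE over $\mathcal F_\infty$ satisfies*
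$$
\sup_{f\in\mathcal F_\infty}\mathbb E_f\,d_h^2(\hat f,f)\le \frac{CK\log n}{n}.
$$
*On $\mathbb S^1\times\mathbb S^1$, we have $R_n(\infty)\ge c\log n/n$ for large $n$, even if $K=q=1$.*

*Proof sketch.* Each geodesic is conjugate to a rotation in a maximal torus of the isometry group. Averaging over the length of $z$ turns the oscillating characters of this torus into functions that vary slowly at infinity. The remaining dependence on $V$ is semialgebraic, so Vapnik–Chervonenkis (VC) theory covers all loadings at once.

The next result identifies the growth of the entropy in $A$.

**Theorem 4.2.** *Fix $K$ and let $q=1$. Let $A\to\infty$ and $\epsilon\to0$ with $\log A=o(\log(1/\epsilon))$ and $\log(1/\epsilon)=o(A^2)$. On every compact homogeneous space,*
$$
\limsup\frac{\log\mathcal N(\epsilon,\mathcal F_A,d_h)}{2KA\sqrt{2\log(1/\epsilon)}}\le h(\mathcal M).
$$
*If $\mathcal M=\mathcal X\times\mathbb S^1$, the ratio converges to $h(\mathcal M)$.*

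*Proof sketch.* At accuracy $\epsilon$, only $|z|\le\sqrt{2\log(1/\epsilon)}$ matters. The denominator is thus the total length of the $K$ relevant geodesic segments, and Yomdin's theorem counts these segments. For the lower bound, the circle coordinate serves as a noisy clock that records $z$. The kernel has a kink at the cut locus, so reading this clock loses only a polynomial factor.

### 4.2 Convergence rates

We begin with upper bounds that need no assumption on the dynamics.

**Theorem 4.3.** *On every compact homogeneous space, the following hold.*

(i) *For finite $A$, every MLE over $\mathcal F_A$ has risk at most $CK(A\sqrt{\log n}+\log n)/n$.*

(ii) *$R_n(\infty)\le Cn^{-1/2-1/(2m+4)}$. This bound also holds for the class of all mixtures of the kernels $k_{y,\sigma}$.*

Our main result shows that neither bound can be improved much in general.

**Theorem 4.4.** *Let $h(\mathcal X)>0$, $d\ge1$ and $\mathcal M=\mathcal X\times U(d)$.*

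(i) *For all $K,q\ge1$ and all large $n$,*
$$R_n(\infty)\ge c\,n^{-1/2-3/(2d)}.$$

(ii) *If $K\ge2$, then for all large $n$ and all $A\in[C,\infty]$,*
$$
R_n(A)\ge \frac{c\min\{A,\;n^{d/(2d+3)}\}}{n\log n}.
$$
*If $K=1$, this bound holds with $A=\infty$ for infinitely many $n$.*

*Proof sketch.* Positive entropy gives $e^{cT}$ geodesics of length $T$ that are separated in mean square. A geodesic in $U(d)$ with frequencies proportional to $1,L,\dots,L^{d-1}$ acts as a clock with $d$ hands, resolving $L^d\asymp T$ instants. A character computation shows that the noise attenuates this information by at most a factor of order $L^{(d+3)/2}$. Fano's inequality then applies.

For example, on $\mathcal X\times\mathbb S^1$ with fixed $K\ge2$, the risk is $A/n$ up to logarithms for $C\le A\le n^{1/5}$. Taking $d$ large shows that the exponent $1/2$ for the squared risk is sharp, and that the parametric rate is unstable under perturbation of the metric.

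**Corollary 4.5.** *For every $\delta>0$, there is a compact Lie group with a continuous family of left-invariant metrics $(g_s)_{s\ge0}$, where $g_0$ is bi-invariant, such that for $K=q=1$ and large $n$,*
$$
R_n(\infty)\le C\frac{\log n}{n}\quad\text{if }s=0,\qquad
R_n(\infty)\ge c_s\,n^{-1/2-\delta}\quad\text{if }s>0.
$$

## 5 Discussion

The loading bound is unnecessary on the standard compact spaces of manifold statistics, but it is essential for a theory covering all homogeneous spaces. Three questions remain open.

- **Removing the clock.** The lower bounds in Theorems 4.2 and 4.4 use a circle or unitary factor. We do not know whether $h(\mathcal M)>0$ alone forces a nonparametric rate.
- **Individual exponents.** We determine the worst exponent over all compact homogeneous spaces, but not the exponent of a given space of positive entropy. Spaces of zero entropy that are not geodesic orbit spaces are also unresolved.
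- **Noncompact spaces.** The proofs use a positive lower bound on the kernel, so they do not cover hyperbolic spaces.

# Appendix

## S.1 Basic estimates and proof of Theorem 4.3

We write $k_y$ for $k_{y,\sigma}$, and $p$ for the standard normal density. In all lower bounds we fix $\sigma$ and take $q=1$. This loses nothing, because $\mathcal F_A$ increases with $K$ and $q$.

By compactness, $k_{y,\sigma}(x)$ is Lipschitz in $(x,y,\sigma)$ and lies between two positive constants. Hence any two mixtures $f,f'$ of kernels satisfy
$$
d_h(f,f')\asymp\|f-f'\|_2,\qquad \mathrm{KL}(f\|f')\le C\|f-f'\|_2^2,\qquad \|f-f'\|_\infty\le C\|f-f'\|_2^{2/(m+2)}.\tag{S.1}
$$
The function $k_y$ has its unique maximum at $y$, so $y\mapsto k_y$ is injective. Compactness then gives
$$
\|k_y-k_{y'}\|_2\ge c_\delta>0\quad\text{whenever } d_g(y,y')\ge\delta.\tag{S.2}
$$
On a product space, the kernel is the product of the kernels. On $\mathbb S^1$ it is a translate of $\rho(\theta)\propto e^{-\theta^2/2\sigma^2}$, $|\theta|\le\pi$. Integration by parts gives the Fourier coefficients
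$$
\hat\rho(\ell)=\frac{(-1)^\ell\rho'(\pi-)}{\pi\ell^2}+O(\ell^{-4}),\qquad \rho'(\pi-)\ne0.\tag{S.3}
$$

**Lemma S.1.** *Let $\mathcal F$ be a class of mixtures of kernels, with minimax squared Hellinger risk $R_n$.*

(a) *Every MLE has risk at most $C\{1+\log\mathcal N(1/n,\mathcal F,\|\cdot\|_\infty)\}/n$.*

(b) *$R_n\le C\{\epsilon^2+n^{-1}\log\mathcal N(\epsilon,\mathcal F,\|\cdot\|_2)\}$ for every $\epsilon$.*

(c) *Let $\mathcal S\subset\mathcal F$ be finite and $r$-separated in $L^2$. Let $I$ be the mutual information between a uniform element of $\mathcal S$ and a sample of size $n$ from it. If $I+\log2\le\frac12\log|\mathcal S|$, then $R_n\ge cr^2$. Moreover, for every $\epsilon$,*
$$
I\le Cn\operatorname{diam}(\mathcal S)^2,\qquad I\le\log\mathcal N(\epsilon,\mathcal F,\|\cdot\|_2)+Cn\epsilon^2 .
$$

*Proof.* Given (S.1), parts (b) and (c) are Fano's inequality and the information bounds of Yang and Barron (1999).

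For (a), let $f$ be the true density, and take a minimal $1/n$-net in the supremum norm. The net point nearest to $\hat f$ has log-likelihood ratio at least $-C$ against $f$. For a fixed density $f'$, Markov's inequality applied to $\prod_i(f'/f)^{1/2}(x_i)$ bounds the probability of such a ratio by $e^{C/2}e^{-nd_h^2(f',f)/2}$. Take a union bound over the net and integrate the tail. ∎

Let $G$ be the identity component of the isometry group of $\mathcal M$. It is a compact Lie group acting transitively. Fix $o\in\mathcal M$ and put $f_{V,\sigma}=f(\cdot;o,V,\sigma)$.

**Lemma S.2.** *Let $\|\cdot\|$ be the $L^2$ or supremum norm, and let $\mathcal V$ be a finite set of admissible loadings at $o$. Suppose each admissible $V$ has some $V'\in\mathcal V$ with $\sup_\sigma\|f_{V,\sigma}-f_{V',\sigma}\|\le C\epsilon$. Then*
$$\log\mathcal N(C'\epsilon,\mathcal F_A,\|\cdot\|)\le K\log|\mathcal V|+C'K\log(1/\epsilon).$$

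*Proof.* Each component has the form $f_{V,\sigma}\circ a^{-1}$ with $a\in G$. It is Lipschitz in $(a,\sigma)$ uniformly in $V$, because the kernel is Lipschitz. Combine $\mathcal V$ with $\epsilon$-nets for $a$ and $\sigma$, and with an $\ell^1$-net of at most $(5/\epsilon)^K$ weight vectors. ∎

**Proof of Theorem 4.3.** (i) Choose $\zeta=C\sqrt{\log(1/\epsilon)}$ with $\mathbb P(\|z\|>\zeta)\le\epsilon$. The Jacobi field estimate (the geometric lemma of Chen et al., 2026) shows that $\operatorname{Exp}_o$ is $Ce^{Cr}$-Lipschitz on the ball of radius $r$. Lemma S.2 therefore applies, in the supremum norm, to a net of $\{\|V\|_{\rm F}\le A\}$ with mesh $\epsilon e^{-CA\zeta}$. This net has $\log|\mathcal V|\le C(A\zeta+\log(1/\epsilon))$. Now use Lemma S.1(a).

(ii) The kernels have $L^2$ covering numbers at most $C\epsilon^{-v}$ with $v=m+1$. The closed convex hull of a bounded class with this property has entropy at most $C\epsilon^{-2v/(v+2)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Thus
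$$
\log\mathcal N(\epsilon,\mathcal F_\infty,\|\cdot\|_2)\le C\epsilon^{-2(m+1)/(m+3)}\le C\epsilon^{-2},\tag{S.4}
$$
and likewise for the class of all mixtures. Apply Lemma S.1(b) with $\epsilon^2\asymp n^{-(m+3)/(2m+4)}$. ∎

## S.2 Proof of Theorem 4.1

**Step 1: a semialgebraic normal form.** Realize $G$ as a closed group of orthogonal matrices. It is then a real algebraic set. Let $\mathfrak g=\mathfrak h\oplus\mathfrak m$ be a reductive decomposition, with $\mathfrak m\cong T_o\mathcal M$, and let $\mathfrak t$ be the Lie algebra of a maximal torus.

By the geodesic lemma (Kowalski and Vanhecke, 1991), $e^{tX}o$ is a geodesic if and only if $\langle[X,Y]_{\mathfrak m},X_{\mathfrak m}\rangle=0$ for all $Y\in\mathfrak m$. Consider the triples $(v,g,H)\in\mathfrak m\times G\times\mathfrak t$ for which $X=gHg^{-1}$ satisfies this condition and $X_{\mathfrak m}=v$. They form a semialgebraic set. This set projects onto $\mathfrak m$, because $\mathcal M$ is a geodesic orbit space and every $X$ is conjugate into $\mathfrak t$. Semialgebraic choice (van den Dries, 1998, Chapter 6) gives semialgebraic maps $g(v)$ and $H(v)$ such that
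$$
\operatorname{Exp}_o(tv)=g(v)e^{tH(v)}g(v)^{-1}o\qquad(t\in\mathbb R).
$$

**Step 2: averaging along rays.** Write $z=\xi u$, where $u$ is uniform on $\mathbb S^{q-1}$ and $\xi$ is independent of $u$, with density proportional to $|r|^{q-1}e^{-r^2/2}$ on $\mathbb R$. Then
$$
f_{V,\sigma}=\mathbb E_u\Psi(g(Vu),H(Vu)),\qquad \Psi(g,H)=\mathbb E_\xi\,k_{ge^{\xi H}g^{-1}o}.
$$
Let $\psi(s)=\mathbb Ee^{is\xi}$. The function $r|r|^{q-1}e^{-r^2/2}$ has two integrable weak derivatives, so $|\psi'(s)|\le C(1+|s|)^{-2}$. With $\tau(s)=s/(1+|s|)$, this gives
$$
|\psi(s)-\psi(s')|\le C|\tau(s)-\tau(s')|.\tag{S.5}
$$

The group $G$ acts unitarily on $L^2(\mathcal M)$ by $\pi(a)\phi=\phi\circ a^{-1}$, and $\pi(a)k_y=k_{ay}$. Write $\pi(e^H)=\sum_\lambda e^{i\lambda(H)}P_\lambda$, where $\lambda$ runs over the weight lattice and the $P_\lambda$ are mutually orthogonal projections. Then
$$
\Psi(g,H)=\pi(g)\sum_\lambda\psi(\lambda(H))P_\lambda k_{g^{-1}o}.
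$$
We have $\|\pi(e^{tH})k_y-k_y\|_2\le C|t|\,\|H\|$. Divide by $|t|$, let $t\to0$, and apply Fatou's lemma for $H$ in a basis of $\mathfrak t$. This gives $\sum_\lambda\|\lambda\|^2\|P_\lambda k_y\|_2^2\le C$. Hence the weights outside $\Lambda=\{\lambda:\|\lambda\|\le1/\epsilon\}$ contribute at most $C\epsilon$ to $\Psi$ in $L^2$.

Since $ge^{\xi H}$ is an isometry, we also have
$$
d_g(ge^{\xi H}g^{-1}o,\;g'e^{\xi H}g'^{-1}o)\le d_g(g^{-1}o,g'^{-1}o)+\sup_yd_g(gy,g'y)\le C\|g-g'\|.
$$
Changing first $g$ and then $H$, and using (S.5), we obtain, uniformly in $\sigma$,
$$
\|\Psi(g,H)-\Psi(g',H')\|_2\le C\Big(\epsilon+\|g-g'\|+\sum_{\lambda\in\Lambda}|\tau(\lambda(H))-\tau(\lambda(H'))|\Big).\tag{S.6}
$$

**Step 3: covering the loadings.** Consider the following families of functions, indexed by $V\in\mathfrak m^q$:
$$
u\mapsto g_{ij}(Vu)\ \text{ on }\mathbb S^{q-1},\qquad (u,\lambda)\mapsto\tau(\lambda(H(Vu)))\ \text{ on }\mathbb S^{q-1}\times\mathfrak t^*.
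$$
These functions are bounded by one. In each family, the subgraphs are fibers of a fixed semialgebraic set, so they form a VC class (Laskowski, 1992). The $L^1$ covering numbers at radius $\eta$ are therefore at most $C\eta^{-C}$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Use radius $\epsilon$ and the law of $u$ for the matrix entries. Use radius $\epsilon/|\Lambda|$ and the uniform law on $\mathbb S^{q-1}\times\Lambda$ for the last family. Since $|\Lambda|\le C\epsilon^{-\dim\mathfrak t}$, the common refinement of these covers partitions $\mathfrak m^q$ into at most $\epsilon^{-C}$ cells.

Averaging (S.6) over $u$ gives $\sup_\sigma\|f_{V,\sigma}-f_{V',\sigma}\|_2\le C\epsilon$ within each cell. Lemma S.2 and the last inequality in (S.1) prove the entropy bound. Lemma S.1(a) proves the risk bound.

**Step 4: the torus.** For $\alpha=0$ and loading $v\in\mathbb R^2$, the density has Fourier coefficients $\hat\rho(\lambda_1)\hat\rho(\lambda_2)e^{-(\lambda\cdot v)^2/2}$. Take $v=s(a+1,-a)$ for a positive integer $a$, and let $s\to\infty$. The densities converge in $L^2$ to a function $f_a$ that retains exactly the frequencies in $\mathbb Z(a,a+1)$.

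The functions $f_a-1$ are mutually orthogonal, and (S.3) gives $\|f_a-1\|_2\asymp a^{-4}$ for large $a$. Taking $L\le a<2L$ and $s$ large yields $L$ members of $\mathcal F_\infty$ with pairwise distances of order $L^{-4}$. Apply Lemma S.1(c) with $L=\lceil C'(n/\log n)^{1/8}\rceil$ and $C'$ large. ∎

## S.3 Proof of Theorem 4.2

We use the following reparametrization theorem (Yomdin, 1987; Gromov, 1987; see also Buzzi, 1997). Dong and Qiao (2026) make a similar use of Yomdin's theory to count orbits at exponentially small scales.

**Theorem S.3 (Yomdin–Gromov).** *Let $F$ be a $C^\infty$ self-map of a closed Riemannian manifold of dimension $D$, and let $\eta>0$. There are $\delta,C>0$ with the following property. For every point $x$ and integer $T\ge1$, the Bowen ball $\{y:\max_{0\le j\le T}d(F^jx,F^jy)\le\delta\}$ is covered by the images of at most $Ce^{\eta T}$ maps $\vartheta$ on $[0,1]^D$ for which $F^j\circ\vartheta$ is $1$-Lipschitz for all $0\le j\le T$.*

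Put $\zeta=\sqrt{2\log(1/\epsilon)}$, so that $\mathbb P(|z|>\zeta)\le\epsilon$. The assumptions give $\zeta=o(A)$ and $A\zeta=\epsilon^{-o(1)}$. In this section, constants may also depend on $K,\eta,\delta$.

**Step 1: the upper bound.** Apply Theorem S.3 to the time-one map of the geodesic flow. The unit tangent bundle is covered by $Ce^{(h(\mathcal M)+\eta)T}$ Bowen balls. Subdivide every chart domain into cubes of diameter $c\epsilon$. This shows that the unit-speed geodesic segments of length $T$ have a uniform $\epsilon$-net of size at most $Ce^{(h(\mathcal M)+2\eta)T}\epsilon^{-2m}$.

A component has the form $\mathbb E\,k_{\gamma(az),\sigma}$, with $\gamma$ of unit speed and $0\le a\le A$. Use the net on $[-T/2,T/2]$ with $T=\lceil2A\zeta\rceil$. Discretize $a$ with mesh $\epsilon/\zeta$, and the scales and weights with mesh $\epsilon$. Then
$$
\log\mathcal N(C\epsilon,\mathcal F_A,d_h)\le K(h(\mathcal M)+2\eta)T+C\log(A\zeta/\epsilon).
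$$
The last term is $o(A\zeta)$, and rescaling $\epsilon$ by a constant changes $\zeta$ by a factor $1+o(1)$. Let $\eta\to0$.

**Step 2: a family of mixtures.** Now let $\mathcal M=\mathcal X\times\mathbb S^1$. Its unit-speed geodesics are $(\gamma(at),\theta+bt)$ with $a^2+b^2=1$. Rounding $a,b,\theta$ to accuracy $\delta/T$ costs a factor polynomial in $T$, so $h(\mathcal M)=h(\mathcal X)$.

Fix $\eta\in(0,1)$ and $\delta>0$. Set $A'=A-1$, $\zeta'=(1-\eta)\zeta$ and $\beta=\pi/(2K\zeta)$. Let $\Gamma$ be a set of $s(2A'\zeta',\delta)$ unit-speed geodesics of $\mathcal X$ that are $\delta$-separated on $[-A'\zeta',A'\zeta']$. For $\boldsymbol\gamma\in\Gamma^K$, let $f_{\boldsymbol\gamma}$ be the equally weighted mixture along the geodesics
$$
z\mapsto\big(\gamma_j(A'z),\ 2\pi j/K+\beta z\big),\qquad j=1,\dots,K.
$$
It belongs to $\mathcal F_A$ once $\beta\le1$. For $|z|\le\zeta$, the $K$ circle coordinates trace disjoint arcs of length $\pi/K$, all of which miss a fixed open arc $J$.

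**Step 3: separation.** Suppose $\boldsymbol\gamma\ne\boldsymbol\gamma'$. For some $j$ and some $|z_0|\le\zeta'$, the points $y=\gamma_j(A'z_0)$ and $y'=\gamma_j'(A'z_0)$ are at least $\delta$ apart. Put $\phi=k_y-k_{y'}$ and $\Phi(x)=\langle k_x,\phi\rangle$. The function $\Phi$ is bounded and Lipschitz, with uniform constants, and $\Phi(y)-\Phi(y')\ge c_\delta^2$ by (S.2). Thus
$$
\Phi(\gamma_j(A'z))-\Phi(\gamma_j'(A'z))\ge c\qquad\text{for }|z-z_0|\le c/A.
$$
This interval of $z$ corresponds to an arc of the circle. Let $0\le w_0\le1$ be a smooth bump supported on that arc, equal to one on its middle half, with $\|w_0''\|_\infty\le C(A\zeta)^2$.

By (S.3), there is $\ell_0\ge1$ such that $|\hat\rho(\ell)|\ge c\ell^{-2}$ for $|\ell|\ge\ell_0$. The functions $e^{i\ell\theta}$, $|\ell|<\ell_0$, are linearly independent on $J$. Hence there is a real $w_1\in C_c^\infty(J)$ with $\|w_1\|_{C^2}\le C$ such that $w=w_0+w_1$ has $\hat w(\ell)=0$ for $|\ell|<\ell_0$. Dividing Fourier coefficients gives $w=\rho*\chi$, with $\|\chi\|_2\le C\|w''\|_2\le C(A\zeta)^2$. Therefore
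$$
\begin{aligned}
\langle f_{\boldsymbol\gamma}-f_{\boldsymbol\gamma'},\phi\otimes\chi\rangle
&=\frac1K\sum_{l=1}^K\mathbb E\Big[\big\{\Phi(\gamma_l(A'z))-\Phi(\gamma'_l(A'z))\big\}\,w(2\pi l/K+\beta z)\Big]\\
&\ge cA^{-1}p(\zeta'+1)-C\epsilon .
\end{aligned}
$$
The inequality holds because $w$ is bounded and, on $\{|z|\le\zeta\}$, only $w_0$ and $l=j$ contribute.

It follows that $d_h(f_{\boldsymbol\gamma},f_{\boldsymbol\gamma'})\ge\epsilon^{(1-\eta)^2+o(1)}$ uniformly over pairs, and this eventually exceeds $2\epsilon$. Hence $\log\mathcal N(\epsilon,\mathcal F_A,d_h)\ge K\log s(2A'\zeta',\delta)$. Divide by $2KA\zeta$, take the lower limit, and let $\delta,\eta\to0$. ∎

## S.4 Proofs of Theorem 4.4 and Corollary 4.5

### S.4.1 Deconvolution on the unitary group

The kernel on $U(d)$ is $k_t(u)=\kappa(ut^{-1})$. Here $\kappa(u)\propto\prod_j\rho(\theta_j)$, where $e^{i\theta_1},\dots,e^{i\theta_d}$ are the eigenvalues of $u$. For a finite signed measure $\nu$ on the diagonal torus and $\lambda\in\mathbb N_0^d$, write $\hat\nu(\lambda)=\int e^{i\lambda\cdot\theta}\,d\nu$ and $|\lambda|=\sum_j\lambda_j$.

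**Lemma S.4.** *There are $c>0$ and $\ell_0\ge1$ such that every such $\nu$ satisfies*
$$
\Big\|\int k_t\,\nu(dt)\Big\|_2^2\ge c\sum_{\lambda\in\mathbb N_0^d,\ |\lambda|\ge\ell_0}|\lambda|^{-d-3}|\hat\nu(\lambda)|^2 .
$$

*Proof.* Let $\pi_\ell$ be the irreducible representation $\operatorname{Sym}^\ell\mathbb C^d$, of dimension $D_\ell\asymp\ell^{d-1}$. Its weights are the $\lambda\in\mathbb N_0^d$ with $|\lambda|=\ell$, each occurring once. In terms of the eigenvalues $x_j$, its character is
$$
\chi_\ell=\sum_j \frac{x_j^{\ell+d-1}}{\prod_{l\ne j}(x_j-x_l)}.
$$
Put $b_\ell=\int\kappa\chi_\ell$. By Schur's lemma, $\int\kappa\,\pi_\ell=(b_\ell/D_\ell)I$. Keeping only these representations in Plancherel's formula gives
$$
\Big\|\int k_t\,\nu(dt)\Big\|_2^2\ge\sum_\ell\frac{|b_\ell|^2}{D_\ell}\sum_{|\lambda|=\ell}|\hat\nu(\lambda)|^2 .
$$
It remains to show that $|b_\ell|\ge c\ell^{-2}$ for large $\ell$.

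By Weyl's integration formula and symmetry in the eigenvalues,
$$
b_\ell=c\int_{-\pi}^{\pi}\rho(\theta)e^{i(\ell+d-1)\theta}\,\overline{Q(e^{i\theta})}\,d\theta,
$$
where, with $x_j=e^{i\theta_j}$,
$$
Q(x)=\int\prod_{j=2}^d(x-x_j)\prod_{2\le j<l\le d}|x_j-x_l|^2\prod_{j=2}^d\rho(\theta_j)\,d\theta_j .
$$
For $d=1$, read $Q=1$. By Heine's formula, $Q$ is a positive multiple of the monic orthogonal polynomial of degree $d-1$ for the weight $\rho$ on the unit circle. The zeros of such polynomials lie in the open unit disc (Simon, 2005, Sections 1.5 and 1.7). In particular, $Q(-1)\ne0$.

On $|x|=1$, write $x^{d-1}\overline{Q(x)}=\sum_{j=0}^{d-1}a_jx^j$. Then (S.3) gives
$$
|b_\ell|=c\Big|\sum_ja_j\hat\rho(\ell+j)\Big|=c'|Q(-1)|\,\ell^{-2}+O(\ell^{-3}).\qquad\blacksquare
$$

### S.4.2 A large packing

**Lemma S.5.** *Let $h(\mathcal X)>0$, $\mathcal M=\mathcal X\times U(d)$ and $K=q=1$. For all large $T$, the class $\mathcal F_{CT}$ contains at least $e^{cT}$ densities with pairwise $L^2$ distances at least $cT^{-(d+3)/(2d)}$.*

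*Proof.* **Step 1: separation at many times.** The idea of this step is that entropy can be computed with mean-square distances; compare McGoff and Nobel (2020).

Choose $a,\delta>0$ such that $s(T,4\delta)\ge e^{2aT}$ in $\mathcal X$ for all large $T$, and take a family of geodesics attaining $s(T,4\delta)$. Any two members are more than $2\delta$ apart at some time in the grid $\delta\mathbb Z\cap[0,T]$. Partition $\mathcal X$ into $N_0$ cells of diameter at most $2\delta$. Let $E(\gamma,\gamma')$ be the set of grid times at which $\gamma$ and $\gamma'$ are more than $\delta$ apart.

Given $\gamma$, a member $\gamma'$ is determined by $E(\gamma,\gamma')$ and the cells it occupies at those times. Indeed, two members with the same data are within $2\delta$ at every grid time. For small $\eta>0$ and large $T$, the number of $\gamma'$ with $|E(\gamma,\gamma')|\le\eta T$ is therefore at most
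$$
\sum_{j\le\eta T}\binom{\lfloor T/\delta\rfloor+1}{j}N_0^j\le e^{aT}.
$$
Greedy selection gives a subfamily $\Gamma$ with $|\Gamma|\ge e^{aT}$ in which all pairs have $|E(\gamma,\gamma')|>\eta T$.

The set $\{k_y\}$ is compact in $L^2(\mathcal X)$. So there is a real orthogonal projection $P$ of finite rank with $\|k_y-Pk_y\|_2\le c_\delta/4$ for all $y$. Put $\Phi(y)=Pk_y$. By (S.2), $\|\Phi(\gamma(t))-\Phi(\gamma'(t))\|\ge c_\delta/2$ at each $t\in E(\gamma,\gamma')$. Since $\Phi$ is Lipschitz, half of this separation persists on a time interval of fixed length. Thus, for distinct $\gamma,\gamma'\in\Gamma$,
$$
\int_0^1\|\Phi(\gamma(Tz))-\Phi(\gamma'(Tz))\|^2dz\ge c.\tag{S.7}
$$

**Step 2: separation of Fourier coefficients.** Define the $S$-periodic function
$$
W_\gamma(z)=\sum_{l\in\mathbb Z}\Phi(\gamma(T(z+lS)))\,p(z+lS).
$$
On $[0,1]$, the sum over $l\ne0$ tends to zero as $S\to\infty$, uniformly in $\gamma$ and $T$. By (S.7), we can fix $S$, independently of $T$, so that $\|W_\gamma-W_{\gamma'}\|_{L^2[0,S]}\ge c$. Put $\beta=2\pi/S$ and
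$$
a_\gamma(j)=\int_0^SW_\gamma(z)e^{i\beta jz}dz=\mathbb E\big[\Phi(\gamma(Tz))e^{i\beta jz}\big].
$$
The function $W_\gamma$ is $CT$-Lipschitz. Parseval's identity therefore gives a constant $c_1>0$ such that
$$
\sum_{j\in\mathbb Z}\|a_\gamma(j)-a_{\gamma'}(j)\|^2\ge8c_1,\qquad\sum_{j\in\mathbb Z}j^2\|a_\gamma(j)\|^2\le CT^2 .
$$
Take $L=\lceil(C_1T)^{1/d}\rceil$, with $C_1$ so large that the indices $|j|\ge L^d$ contribute at most $4c_1$ to the first sum. Since $a_\gamma(-j)=\overline{a_\gamma(j)}$, the indices $0\le j<L^d$ contribute at least $2c_1$.

Let $\lambda(j)\in\{0,\dots,L-1\}^d$ list the base-$L$ digits of $j$, so that $j=\sum_l\lambda_l(j)L^{l-1}$. At most $\ell_0^d$ indices have $|\lambda(j)|<\ell_0$. The vector of these exceptional coefficients lies in a bounded set of bounded dimension. Partition that set into a bounded number of cells of diameter at most $\sqrt{c_1}$, and keep the members of $\Gamma$ in the most populated cell. At least $ce^{aT}$ geodesics remain, and each pair satisfies
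$$
\sum_{0\le j<L^d,\ |\lambda(j)|\ge\ell_0}\|a_\gamma(j)-a_{\gamma'}(j)\|^2\ge c_1.\tag{S.8}
$$

**Step 3: the clock.** Let
$$t(z)=\operatorname{diag}\big(e^{i\beta z},e^{i\beta Lz},\dots,e^{i\beta L^{d-1}z}\big).$$
The curve $z\mapsto(\gamma(Tz),t(z))$ is a geodesic of $\mathcal M$ with speed at most $CT$. Hence $f_\gamma(x,u)=\mathbb E[k_{\gamma(Tz)}(x)k_{t(z)}(u)]$ belongs to $\mathcal F_{CT}$.

For $x\in\mathcal X$, let $\nu_x$ be the image under $t(\cdot)$ of the signed measure $\{k_{\gamma(Tz)}(x)-k_{\gamma'(Tz)}(x)\}p(z)\,dz$. The projection $P$ maps the function $x\mapsto\hat\nu_x(\lambda(j))$ to $a_\gamma(j)-a_{\gamma'}(j)$. Apply Lemma S.4 to $\nu_x$, integrate over $x$, and use (S.8). This gives
$$
\|f_\gamma-f_{\gamma'}\|_2^2\ge c\,(dL)^{-d-3}c_1\ge c'\,T^{-(d+3)/d}.\qquad\blacksquare
$$

### S.4.3 Proof of Theorem 4.4

Let $\mathcal S$ be the packing in Lemma S.5, and let $r_0=cT^{-(d+3)/(2d)}$ be its separation bound.

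(i) Use (S.4) and Lemma S.1(c) with $\epsilon=n^{-1/4}$. They give $I\le C\sqrt n$, with $C$ independent of $T$. For $T=C'\sqrt n$ and $C'$ large, Fano's condition holds. Therefore $R_n(\infty)\ge cr_0^2\ge c'n^{-(d+3)/(2d)}$.

(ii) We first extract a local packing. Let $D$ be a constant bounding the $L^2$ diameter of $\mathcal F_\infty$. Let $N(r)$ be the largest number of points of $\mathcal S$ in a closed ball of radius $r$ centered in $\mathcal S$. Then $N(D)=|\mathcal S|$, while $N(r)=1$ for $r<r_0$.

Only $O(\log T)$ halvings lead from $D$ to below $r_0$. So some $r\in[r_0,D]$ satisfies
$$\log\{N(r)/N(r/2)\}\ge b,\qquad b:=cT/\log T.$$
Let $\mathcal S'$ be a maximal $r/2$-separated subset of the points in a ball attaining $N(r)$. Then $\log|\mathcal S'|\ge b$ and $\operatorname{diam}\mathcal S'\le2r$.

Fix $f_0\in\mathcal S'$ and a small constant $c_0$. Suppose $t\in(0,1]$ satisfies
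$$
c_0b/2\le nt^2r^2\le c_0b.\tag{S.9}
$$
The family $\{(1-t)f_0+tf:f\in\mathcal S'\}$ then has $I\le b/4$ and separation $tr/2$. For large $T$, Lemma S.1(c) shows that any class containing it has minimax risk at least $cb/n$.

If $K\ge2$, take $T=\min\{A/C,\,n^{d/(2d+3)}\}$, with $C$ from Lemma S.5. The family lies in $\mathcal F_A$. Also $nr^2\ge nr_0^2\ge cT\ge c_0b$ for large $T$, so (S.9) has a solution $t\le1$. Since $\log T\le\log n$, the claim follows.

If $K=1$ and $A=\infty$, take $t=1$ and $n=\lfloor c_0b/r^2\rfloor$. As $T\to\infty$, we have $n\to\infty$ because $r\le D$. For large $T$, condition (S.9) holds and $n\le T^{(2d+3)/d}$. The latter gives $b\ge cn^{d/(2d+3)}/\log n$, as required. ∎

### S.4.4 Proof of Corollary 4.5

Take a compact connected Lie group $\mathcal X$ with a left-invariant metric of positive entropy (Butler and Paternain, 2003). Relative to a bi-invariant inner product, write this metric as $\langle\cdot,B^{-1}\cdot\rangle$, with $B$ positive definite. Its unit-speed geodesics solve the Euler–Arnold equations
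$$
\dot x=x\,B\mu,\qquad \dot\mu=[\mu,B\mu],\qquad\langle\mu,B\mu\rangle=1 .
$$
The geodesic flow is a compact group extension of the flow of $\mu$, and such extensions preserve topological entropy (Bowen, 1971). By the variational principle, the flow of $\mu$ has an ergodic measure of positive entropy. This measure lives on a level set of the conserved quantity $\|\mu\|^2$.

Now replace $B$ by $B_s=I+sB$ with $s>0$. The equation for $\mu$ becomes $\dot\mu=s[\mu,B\mu]$. A constant rescaling of $\mu$ moves the measure onto $\{\langle\mu,B_s\mu\rangle=1\}$. Since the equation is homogeneous quadratic, the two flows differ only by a constant time change. The metric defined by $B_s$ therefore has positive entropy for every $s>0$.

Let $g_s$ be the product of this metric with that of $U(d)$, where $3/(2d)\le\delta$. For $s>0$, apply Theorem 4.4(i). For $s=0$, the metric is bi-invariant and Theorem 4.1 applies. ∎
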